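# Delay Optimal Scheduling Over Rayleigh Channels: How the Doppler Spectrum Sets the Delay-Power Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with Bernoulli arrivals sends at most one packet per slot, at a power determined by a finite quantization of the channel amplitude. Let $\varepsilon(D)$ be the least power at mean backlog $D$, minus the minimum power needed for stability. We assume that the arrival rate exceeds the probability of the best channel state and is not a corner of the rate-power curve. Finite-state Markov channels then give $\log(1/\varepsilon(D))\asymp D$ as $D\to\infty$. We find the corresponding law for the stationary Rayleigh fading that such chains approximate. When the transmitter knows all present and past complex gains, we determine the order of $\log(1/\varepsilon(D))$ for every Doppler density in $L^\gamma$, $\gamma>1$. The Markov law fails exactly when the density is unbounded and has an integrable logarithm, and in that case we give the exact first-order asymptotics in variational form. For Clarke's model, with only the quantized states observed, we prove $\log(1/\varepsilon(D))\asymp\sqrt{D\log D}$. The optimal delay is therefore of order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$, where Markov models of every finite order predict $\log(1/\varepsilon)$.

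**Index Terms:** Cross-layer control, delay-power tradeoff, Doppler spectrum, Clarke's model, large deviations.

## I. Introduction

A transmitter with little power can hold its packets until the channel improves. The basic question of cross-layer scheduling is how much delay a given power saving requires, and the answer depends on the memory of the channel.

For strictly convex power functions, Berry and Gallager [1] showed that coming within $\varepsilon$ of the minimum power needs delay $\Omega(\varepsilon^{-1/2})$. For piecewise linear rate-power curves, which arise here, Neely [2], [3] proved that the optimal delay over i.i.d. channels is $\Theta(\log(1/\varepsilon))$. Related bounds for monotone policies appear in [4]. Optimal threshold policies were obtained by linear programming for i.i.d. channels in [5], and by Zhan, Tang and Wang [6] for Markov channels, with the aim of capturing realistic fading. A Markov chain is itself an approximation of a Gaussian fading process such as Clarke's [7], and its statistical fit is known to be imperfect [8], [9]. To our knowledge, it has not been determined whether it gives the right tradeoff.

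We keep the queue and power model of [6] and replace the chain by the Gaussian process. Theorem 1 expresses the large-delay tradeoff through the Doppler spectrum. Theorem 2 treats Clarke fading with the quantized channel information used in [6], and shows that the true delay is almost the square of the Markov prediction. The loss comes from long *good* spells. A spectral peak makes them far more likely than any finite chain allows, and they empty the queue, so that cheap slots are wasted. Only spells that arrive without warning matter, and our policies raise the queue threshold when a warning appears.

Several ideas come from elsewhere. Stretched exponential tails are familiar for uncontrolled queues with long memory [10]. Mean shifts are known to drive large deviations of strongly correlated Gaussian fields [11], [12], and our reduction to few modes is in the spirit of [13]. The distinction between predictable and unpredictable fading also governs noncoherent capacity [14].

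Section II gives the model and Section III the main results. Section IV evaluates them for standard channels, and Section V concludes. The longer proofs are in the appendices.

*Notations:* Functions of $\omega$ are $2\pi$-periodic, and $\int u$ means $\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)d\omega$. For a sequence $g$, we write $\|g\|$ for its $\ell^2$ norm, $\hat g(\omega)=\sum_k g_ke^{-ik\omega}$, and $\|g\|_f^2=\int|\hat g|^2/f$, with $0/0=0$. Positive constants $c,C$ may depend on the model and on previously fixed tolerances, but not on $D$ or $T$. The symbol $\asymp$ means equality up to such constants for large arguments. Window lengths $T$ are positive integers, and $\operatorname{sinc}t=(\sin t)/t$.

## II. System Model

### A. Network Model

The gain $h[n]$, $n\in\mathbb Z$, is a stationary circularly symmetric complex Gaussian process of unit variance. Its Doppler density $f$ satisfies $\mathbb E\,h[n+k]\overline{h[n]}=\int e^{ik\omega}f$.

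Fix levels $0=r_0<r_1<\dots<r_S=\infty$. The channel state is $s[n]=s$ when $r_{s-1}\le|h[n]|<r_s$, and $\rho_s$ is its probability. Sending a packet in state $s$ costs $X_s$, where $X_1>\dots>X_S>0$.

Arrivals $b[n]$ are i.i.d. Bernoulli with mean $\theta$, independent of the channel. The buffer is unlimited. With decisions $a[n]\in\{0,1\}$, the queue length satisfies
$$l[n]=l[n-1]+b[n]-a[n]\ge0,\qquad l[0]=0 .$$
Two assumptions hold throughout.

- **(A1)** $f\in L^\gamma$ for some $1<\gamma<\infty$. We put $\beta=1-1/\gamma$.
- **(A2)** For some $m\in\{1,\dots,S-1\}$, $\ \sum_{s>m}\rho_s<\theta<\sum_{s\ge m}\rho_s$.

Thus the best state alone cannot carry the traffic and, as in [3], $\theta$ is not a corner of the rate-power curve. We call a slot *good* if $s[n]>m$, *marginal* if $s[n]=m$, and *bad* otherwise. Put
$$r=r_m,\qquad p(x)=\Pr\{|h[0]+x|\ge r\}\quad(x\in\mathbb C),\qquad p_0=p(0)<\theta .$$

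### B. Problem Formulation

A policy chooses $a[n]$ from the arrivals up to slot $n$, independent randomness, and channel state information (CSI). With *full CSI* it sees $h[k]$ for all $k\le n$. With *quantized CSI* it sees only $s[k]$ for $k\le n$. Define
$$D(\pi)=\limsup_{N}\frac1N\sum_{n=1}^N\mathbb E\,l[n],\qquad 
\mathcal E(\pi)=\limsup_{N}\frac1N\sum_{n=1}^N\mathbb E\,a[n]X_{s[n]} .$$
As in [6], mean backlog is our measure of delay; by Little's law the two differ by the factor $\theta$. Filling the cheapest slots first costs
$$\mathcal E_{\min}=\theta X_m-\sum_{s>m}\rho_s(X_m-X_s).$$

**Problem 1 (Delay-Power Tradeoff).** Determine the decay, as $D\to\infty$, of
$$\varepsilon(D)=\inf\{\mathcal E(\pi):D(\pi)\le D\}-\mathcal E_{\min}.$$

We write $\varepsilon_F$ for full CSI and $\varepsilon_Q$ for quantized CSI.

## III. Problem Resolution

### A. Wasted Slot Formulation

A good slot is *wasted* if nothing is sent in it. Define the waste rate and the surplus of good slots by
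$$W(\pi)=\limsup_N\frac1N\sum_{n=1}^N\Pr\{n\text{ is wasted}\},\qquad
Y_n(T)=\sum_{k=n+1}^{n+T}\big(\mathbb 1\{s[k]>m\}-b[k]\big).$$

**Lemma 1.** If $D(\pi)<\infty$, then $\mathcal E(\pi)-\mathcal E_{\min}\ge(X_m-X_{m+1})W(\pi)$. If in addition $\pi$ never uses bad slots, then $\mathcal E(\pi)-\mathcal E_{\min}\le X_mW(\pi)$.

*Proof:* The queue changes by at most one per slot, so $l[N]^2\le2\sum_{n\le N}l[n]$. Hence $\mathbb E\,l[N]=o(N)$ and the throughput is $\theta$. Now average the identity
$$aX_s=aX_m-(X_m-X_s)^++(1-a)(X_m-X_s)^++a(X_s-X_m)^+ .\qquad\blacksquare$$

### B. Queue-Length Thresholds with Alarms

Fix a positive integer $L$. For each $T>L$ choose an *alarm* $A_T$, an event determined by the CSI at slot $0$, such that
$$\sum_{T>L}T^2\Pr\{A_T\}\le1.\tag{1}$$
Let $R[0]$ be the largest $T$ for which $A_T$ occurs, or $0$ if none does. Let $R[n]$ be its time shift.

The *alarm policy* uses every good slot in which it has a packet, and never uses a bad slot. It uses a marginal slot if and only if $l[n-1]+b[n]>L+R[n]$.

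**Lemma 2.** There is a constant $C_1$, independent of $L$ and of the alarms, such that this policy satisfies
$$D(\pi)\le L+C_1,\qquad W(\pi)\le\sum_{T>L}\Pr\{Y_0(T)>L,\ A_T^c\}.$$

*Proof:* See Appendix A. ∎

The next lemma applies to all policies. It converts a perturbation of the channel that creates a good spell without warning into a lower bound on power.

**Lemma 3.** Fix $\delta\in(0,1)$ and let $D$ be large enough. Suppose that $g\in\ell^2(\mathbb Z)$ has $\|g\|_f<\infty$ and that, for some $T$,
$$\sum_{k=1}^T(p(g_k)-\theta)\ge D+\delta T .$$
If $g_k=0$ for all $k\le0$, then
$$\log(1/\varepsilon_F(D))\le\|g\|_f^2+C(1+\|g\|_f)+\log T,$$
with $C$ independent of $g$. The same bound holds for $\varepsilon_Q(D)$ if only $\sum_{k\le0}|g_k|\le1/D$.

*Proof:* See Appendix A. ∎

### C. The Optimal Tradeoff

Write
$$(P_Tu)(\omega)=\int_{\mathbb R}u(\omega-t)\,\frac{T\,dt}{\pi(1+T^2t^2)},\qquad 
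\Lambda_f(T)=\max_\omega\exp\big((P_T\log f)(\omega)\big),$$
with $\Lambda_f=0$ when $\log f$ is not integrable.

We use the classical theorem of Wold, Kolmogorov and Szegő [15]. If $\log f$ is not integrable, the past of $h$ determines its future. Otherwise
$$h[n]=\sum_{k\ge0}\psi_kw[n-k],$$
where the $w[n]$ are i.i.d. $\mathcal{CN}(0,1)$ and generate the same filtration as $h$. The spectral factor $\psi(z)=\sum_k\psi_kz^k$ satisfies $|\hat\psi|^2=f$ and
$$|\psi(e^{-1/T-i\omega})|^2=\exp\big((P_T\log f)(\omega)\big).$$
In this case let $\Psi_T$ be the $T\times T$ lower triangular matrix $(\psi_{j-k})$, and define
$$J(D)=\inf\Big\{\|v\|^2:\ T\ge1,\ v\in\mathbb C^T,\ \sum_{k=1}^T\big(p((\Psi_Tv)_k)-\theta\big)\ge D\Big\}.\tag{2}$$
This is the least energy of a shift of the future innovations that produces a mean surplus of $D$ good slots.

**Theorem 1.** Under (A1) and (A2),
$$\log\frac1{\varepsilon_F(D)}\asymp I(D):=\inf_{T\ge D}\frac{T}{1+\Lambda_f(T)} .$$
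If $f$ is essentially bounded or $\log f$ is not integrable, then $I(D)\asymp D$. In all other cases $I(D)=o(D)$, and
$$\log\frac1{\varepsilon_F(D)}=(1+o(1))\,J(D).$$

*Proof:* See Appendix B. ∎

Clarke's model with maximal Doppler frequency $\omega_d\in(0,\pi)$ has density
$$f_C(\omega)=2(\omega_d^2-\omega^2)^{-1/2}\,\mathbb 1\{|\omega|<\omega_d\}.$$
It satisfies (A1). Since it is band-limited, exact knowledge of the past gains reveals the entire future. The natural question for this channel therefore concerns quantized CSI.

**Theorem 2.** If $f=f_C$ and (A2) holds, then
$$\log\frac1{\varepsilon_Q(D)}\asymp\sqrt{D\log D}.$$
Equivalently, as $\varepsilon\to0$, the least delay at power $\mathcal E_{\min}+\varepsilon$ has order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$.

*Proof:* See Appendix C. ∎

The policy attaining this order has only two thresholds for marginal slots. It normally uses a threshold close to $D$, and switches to about $D\log D$ when the recent fraction of good slots has been unusually high.

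## IV. Examples

We first record the Markov benchmark, which extends the logarithmic law of [2], [3].

**Corollary 1.** Suppose instead that $s[n]$ is a function of a stationary irreducible finite Markov chain, and that (A2) holds. Then $\log(1/\varepsilon(D))\asymp D$, whether or not the underlying chain is observed.

*Proof:* Lemmas 1 and 2 and Step 1 of Appendix B use only stationarity and tail bounds for slot counts. For such chains these tails are exponential. Step 1 gives the converse, and Lemma 2 without alarms gives achievability. ∎

**Corollary 2.** Assume (A2).

1. If $f(\omega)$ is within constant factors of $|e^{i\omega}-e^{i\omega_0}|^{-\alpha}$, where $0<\alpha<1$, then $\log(1/\varepsilon_F(D))\asymp D^{1-\alpha}$.
2. If $f=(1-\sigma_0^2)f_C+\sigma_0^2$, where $0<\sigma_0<1$, then $\log(1/\varepsilon_F(D))\asymp\sqrt{D\log D}$.

*Proof:* Changing $f$ by bounded factors changes $\Lambda_f$ by bounded factors. In the first case the comparison density has spectral factor $(1-ze^{i\omega_0})^{-\alpha/2}$, so $\Lambda_f(T)\asymp T^\alpha$. In the second, Lemma 6 in Appendix C gives $\Lambda_f(T)\asymp\sqrt{T/\log T}$. Apply Theorem 1. ∎

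With $\ell=\log(1/\varepsilon)$, the results compare as follows.

| Channel | CSI | Order of optimal delay |
|---|---|---|
| Finite Markov chain of any order | states | $\ell$ |
| Bounded Doppler density | full | $\ell$ |
| Power-law peak of exponent $\alpha$ | full | $\ell^{1/(1-\alpha)}$ |
| Clarke | full | $\ell$ |
| Clarke plus a white component | full | $\ell^2/\log\ell$ |
| Clarke | quantized | $\ell^2/\log\ell$ |

## V. Conclusion

Under (A1) and (A2), the large-delay tradeoff with full CSI is governed by the growth of the spectral factor of the channel. For Clarke fading with quantized CSI, no finite Markov model satisfying (A2) gives the correct order of delay. These results are asymptotic. The leading constant in Theorem 2 and the corner arrival rates excluded by (A2) are not determined here.

## Appendix A: Proof of Lemmas 2 and 3

### Gaussian estimates

We use two standard facts [16].

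- *Concentration.* If $Z$ is a circular Gaussian vector with covariance at most $\kappa\,\mathrm{Id}$, and $G$ is real and $1$-Lipschitz, then $\Pr\{G(Z)-\mathbb EG(Z)\ge t\}\le e^{-t^2/\kappa}$ for $t\ge0$.
- *Cameron–Martin.* If $\|g\|_f<\infty$, the laws of $h+g$ and $h$ are equivalent. Under the former, their log-likelihood ratio is normal with mean $\|g\|_f^2$ and variance $2\|g\|_f^2$.

The variable $|h[0]+x|^2$ has a Gamma law whose shape is one plus a Poisson variable of mean $|x|^2$. Hence $p$ is a continuous, strictly increasing function of $|x|$, and
$$c\min(|x|^2,1)\le p(x)-p_0\le|x|^2.\tag{3}$$

Let $\Gamma_T$ be the covariance matrix of $T$ consecutive gains. A unit vector $x\in\mathbb C^T$ has $|\hat x|^2\le T$ and $\int|\hat x|^2=1$. Hölder's inequality applied to $x^*\Gamma_Tx=\int|\hat x|^2f$ gives
$$1\le\|\Gamma_T\|\le CT^{1-\beta}.\tag{4}$$

Put $\tau(\kappa)=2\int(f-\kappa/2)^+$, which tends to $0$ as $\kappa\to\infty$. If $0\preceq\Sigma\preceq\Gamma_T$ has eigenvalues $\lambda_j$, then
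$$\sum_{\lambda_j>\kappa}\lambda_j\le T\tau(\kappa),\qquad \#\{j:\lambda_j>\kappa\}\le T\tau(\kappa)/\kappa.\tag{5}$$
Indeed, $\Sigma\preceq\frac\kappa2\mathrm{Id}+\Gamma'$, where $\Gamma'$ is the Toeplitz matrix of $(f-\kappa/2)^+$. So each $\lambda_j>\kappa$ is at most twice the corresponding eigenvalue of $\Gamma'$, and we take the trace.

For $\xi\sim\mathcal{CN}(0,\mathrm{Id}_d)$ and $0<\zeta<1$, Chernoff's bound gives
$$\Pr\{\|\xi\|^2\ge x\}\le\zeta^{-d}e^{-(1-\zeta)x}.\tag{6}$$

**Lemma 4.** Let $0<\eta\le1$ and $C_0=2r+4$. Suppose that on a window of $T$ slots $h=U+Z$, where $U,Z$ are independent centered circular Gaussian vectors, $\mathbb E\|U\|^2\le\eta^4T$, and $\operatorname{Cov}Z\preceq\kappa\,\mathrm{Id}$. Then for all deterministic $g,g'$ with $\|g'\|^2\le\eta^4T$,
$$\Pr\Big\{\Big|\#\{k:|g_k+g'_k+Z_k|\ge r\}-\sum_kp(g_k)\Big|>C_0\eta T\Big\}\le2e^{-\eta^4T/\kappa}.$$

*Proof:* Choose $\eta^{-1}$-Lipschitz functions $0\le\phi^-\le\mathbb 1\{|x|\ge r\}\le\phi^+\le1$, each differing from the indicator only on an annulus of width $\eta$ adjacent to $|x|=r$.

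The density of $h[k]$ is at most $1/\pi$, so $\mathbb E\sum\phi^\pm(g_k+h[k])$ is within $(2r+1)\eta T$ of $\sum p(g_k)$. Replacing $U$ by $g'$ changes this mean by at most $\eta^{-1}\sqrt T(\mathbb E\|U\|+\|g'\|)\le2\eta T$. The sums are $(\sqrt T/\eta)$-Lipschitz in $Z$. Apply concentration with deviation $\eta T$. ∎

Taking $U=g'=0$, we obtain for each fixed $\delta>0$, uniformly in $g$,
$$\Pr\Big\{\Big|\#\{1\le k\le T:|h[k]+g_k|\ge r\}-\sum_{k=1}^Tp(g_k)\Big|>\delta T\Big\}\le2e^{-cT/\|\Gamma_T\|}.\tag{7}$$
The same estimate holds at any other amplitude level. Together with Hoeffding's inequality for the arrivals, it gives
$$\Pr\{Y_0(T)>0\}\le3e^{-cT/\|\Gamma_T\|}.\tag{8}$$

### Proof of Lemma 2

*Delay.* Put $\delta_0=(\sum_{s\ge m}\rho_s-\theta)/2$. Let $t\le n$ be the last good or marginal slot that was not used, with $t=0$ if there is none. Then $l[t]\le L+R[t]$, and every good or marginal slot in $(t,n]$ is used. Therefore
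$$l[n]\le L+\max_{0\le j\le n}\big(R[n-j]-\delta_0j\big)+\max_{0\le j\le n}\sum_{k=n-j+1}^n\big(b[k]-\mathbb 1\{s[k]\ge m\}+\delta_0\big).$$
By (1), the first maximum has mean at most
$$\sum_{j\ge0}\mathbb E(R[0]-\delta_0j)^+\le\mathbb E\big[R[0]+R[0]^2/\delta_0\big]\le1+1/\delta_0 .$$
In the second, the sum of $j$ terms is at most $2j$ and has mean $-\delta_0j$. By (4), (7) and Hoeffding's inequality, it is positive with probability at most $3e^{-cj^\beta}$. So the second maximum also has bounded mean.

*Waste.* Suppose slot $n$ is wasted, so that $l[n]=0$. If no marginal slot has yet been used, then $Y_0(n)>0$, which has probability tending to zero.

Otherwise let $t=n-T$ be the last marginal slot used. Then $l[t]\ge L+R[t]$. These packets and all later arrivals left in good slots before slot $n$, which is itself good. Hence
$$T\ge Y_t(T)>L+R[t].$$
In particular $T>L$, and the alarm $A_T$ shifted to slot $t$ did not occur. A union bound over $T$ and stationarity complete the proof. ∎

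### Proof of Lemma 3

Fix a policy with $D(\pi)\le D$ and a slot $n$. Run the policy on $h$ and on $h'[k]=h[k]+g_{k-n}$, with the same arrivals and randomness. Primes refer to the second run.

In the full CSI case, $l'[n]=l[n]$. In the quantized case this fails with probability at most
$$\sum_{k\le n}\Pr\{s'[k]\ne s[k]\}\le C\sum_{k\le0}|g_k|\le C/D,$$
because $|h[k]|$ has a bounded density. Since $T\ge D$, (7) and Hoeffding's inequality give $Y'_n(T)\ge(1+\delta/2)D$ with probability $1-o(1)$, uniformly in $n$, $g$ and $T$.

Let $B_n=\{l[n]\le(1+\delta/3)D<Y_n(T)\}$. By Markov's inequality, the lower long-run average of $\Pr\{l[n]\le(1+\delta/3)D\}$ is at least $\delta/4$. So that of $\Pr\{B_n'\}$ is at least $\delta/5$.

The Cameron–Martin theorem and Chebyshev's inequality give
$$\Pr\{B_n\}\ge e^{-\|g\|_f^2-t\|g\|_f}\big(\Pr\{B_n'\}-2/t^2\big).$$
Take $t^2=20/\delta$. On $B_n$, some slot in $(n,n+T]$ is wasted. Averaging over $n$ yields
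$$T\,W(\pi)\ge\tfrac{\delta}{10}\,e^{-\|g\|_f^2-t\|g\|_f},$$
and Lemma 1 finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Good spells will be constructed at random, using the following observation. Put
$$K=\lceil48/(1-\theta)\rceil,\qquad V=16r^2/(1-\theta).$$
Let $g_1,\dots,g_{KT}$ be centered circular Gaussian variables, all but at most $3T$ of which have variance at least $V$. Then
$$\mathbb E\sum_k(1-p(g_k))\le3T+KTr^2/V\le(1-\theta)KT/8 .$$
By Markov's inequality, with probability at least $3/4$,
$$\sum_{k=1}^{KT}(p(g_k)-\theta)\ge\tfrac{1-\theta}2KT\ge2T+\tfrac{1-\theta}4KT.\tag{9}$$

**Lemma 5.** Suppose $\log f$ is integrable, and let $\lambda(T)=\|\Psi_T\|^2$.

(a) $J(D)\le CT/\lambda(T)$ for all $T\ge D/2$.

(b) Every pair $(T,v)$ feasible in (2) has $T\ge D$ and $\|v\|^2\ge cT/\lambda(T)\ge c'T^\beta$.

(c) $\lambda(T)\le e^2\Lambda_f(T)$, and $J(D)\asymp I(D)$.

(d) For each $\zeta\in(0,1)$ there is $\delta\in(0,1)$ with the following property. If $T\ge D/2$, $\|v\|^2\le2J(D)$, and $g=\Psi_Tv$ satisfies $\sum_k(p(g_k)-\theta)\ge-\delta T$, then
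$$\sum_kp((1+\zeta)g_k)\ge\sum_kp(g_k)+\delta T .$$

*Proof:* (a) Take a unit vector $u\in\mathbb C^T$ with $\|\Psi_Tu\|^2=\lambda(T)$, and extend it by zeros. Let $\xi_0,\dots,\xi_{KT-1}$ be i.i.d. $\mathcal{CN}(0,V/\lambda(T))$, and set $v_k=\sum_j\xi_ju_{k-j}$ for $1\le k\le KT$.

Then $\mathbb E\|v\|^2\le KVT/\lambda(T)$. For $k\ge T$, the variable $(\Psi_{KT}v)_k=\sum_{j<k}\xi_j(\psi*u)_{k-j}$ has variance at least $V$. So some realization satisfies both (9) and $\|v\|^2\le2KVT/\lambda(T)$. It is feasible because $2T\ge D$.

(b) Since $p\le1$, we have $T\ge D$. By (3), $\|\Psi_Tv\|^2\ge(\theta-p_0)T$. Finally $\Psi_T\Psi_T^*\preceq\Gamma_T$, so (4) applies to $\lambda(T)$.

(c) Let $g=\psi*v$ with $v$ supported on $k\ge1$. Parseval's identity on the circle $|z|=e^{-1/T}$ gives
$$e^{-2}\sum_{k=1}^T|g_k|^2\le\sum_k|g_k|^2e^{-2k/T}\le\Lambda_f(T)\|v\|^2,\tag{10}$$
which is the first claim.

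Conversely, fix $z$ on that circle and take $v_k=\bar z^{\,k}$ for $k\ge1$. Then $\|v\|^2\asymp T$ and $\sum_k g_kz^k=\psi(z)\|v\|^2$. The terms with $(j-1)T<k\le jT$ contribute at most $e^{1-j}\sqrt{T\lambda(jT)}\,\|v\|$. Thus
$$\sqrt{\Lambda_f(T)}\le C\sum_{j\ge1}e^{-j}\sqrt{\lambda(jT)} .$$
By (a), this gives $\Lambda_f(T)\le CT/J(D)$ for all $T\ge D$. Combined with (b) and (10), it shows $J(D)\asymp\inf_{T\ge D}T/\Lambda_f(T)$. This is comparable to $I(D)$ because $\Lambda_f(T)\ge|\psi_0|^2>0$.

(d) By (a), $\|g\|^2\le C'T$ for a constant $C'$. Let $\delta_1=(\theta-p_0)/4$ and require $\delta\le\delta_1$. Then $\sum_k(p(g_k)-p_0)\ge3\delta_1T$.

By (3), indices with $|g_k|^2<\delta_1$ contribute at most $\delta_1T$ to this sum. At most $\delta_1T$ indices have $|g_k|^2>C'/\delta_1$. Hence at least $\delta_1T$ indices have $|g_k|^2\in[\delta_1,C'/\delta_1]$. On this range $p((1+\zeta)x)-p(x)$ has a positive minimum, and it is nonnegative everywhere. ∎

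We now prove the theorem. In each use of Lemma 2 we take $L=\lfloor D-C_1\rfloor$, and Lemma 1 converts waste into power.

**Step 1: A converse for every spectrum.** Let $D(\pi)\le D$ and $T=\lceil6D/p_0\rceil$. Consider the event that $l[n]\le2D$ and that $(n,n+T]$ contains at least $3D$ good slots. By Markov's inequality and (7), its lower long-run average probability is at least $1/3$ for large $D$.

Independently of this event, the window has no arrivals with probability $(1-\theta)^T$, and then a slot is wasted. So $TW(\pi)\ge(1-\theta)^T/3$, and $\log(1/\varepsilon_F(D))\le CD$.

**Step 2: Bounded or predictable spectra.** In both cases $\Lambda_f$ is bounded, so $I(D)\asymp D$.

If $f$ is bounded, so is $\|\Gamma_T\|$. Lemma 2 without alarms and (8) give $W\le Ce^{-cD}$.

If $\log f$ is not integrable, the future gains are known at slot $0$. Let $A_T$ be the event that more than $(p_0+\theta)T/2$ of the slots $1,\dots,T$ are good. By (7), condition (1) holds for large $D$. Outside $A_T$, a positive surplus requires fewer than $(p_0+\theta)T/2$ arrivals. Hence again $W\le Ce^{-cD}$.

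From now on $f$ is unbounded and $\log f$ is integrable. Then $\psi$ is unbounded in the disc, so $\Lambda_f(T)\to\infty$ and $I(D)=o(D)$. Write $J=J(D)$. By Lemma 5,
$$cD^\beta\le J=o(D),$$
and it remains to prove $\log(1/\varepsilon_F(D))=(1+o(1))J$. Fix $\zeta\in(0,1)$ and take $\delta$ from Lemma 5(d).

**Step 3: The exact converse.** Choose a feasible pair $(T,v)$ with $\|v\|^2\le(1+\zeta)J$. By Lemma 5(d), the sequence $g=(1+\zeta)\,\psi*v$ satisfies the hypothesis of Lemma 3. It vanishes for $k\le0$, and $\|g\|_f^2\le(1+\zeta)^3J$. Lemma 5(b) gives $\log T=o(J)$. Therefore
$$\log(1/\varepsilon_F(D))\le\big((1+\zeta)^3+o(1)\big)J .$$

**Step 4: Exact achievability.** Put $\eta=\delta/(3C_0)$. Write
$$(h[1],\dots,h[T])=\tilde h+\Psi_Tw,$$
where $\tilde h$ is the prediction at slot $0$, and $w=(w[1],\dots,w[T])$ is independent of it. Use the alarms
$$A_T=\{\|\tilde h\|^2>\eta^4T\}.$$
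We have $\mathbb E\|\tilde h\|^2=\sum_{k=1}^T\sum_{j\ge k}|\psi_j|^2=o(T)$ and $\operatorname{Cov}\tilde h\preceq\Gamma_T$. Concentration of the norm gives $\Pr\{A_T\}\le e^{-cT^\beta}$ for large $T$. So (1) holds for large $D$.

By (8), the terms with $T>D^{2/\beta}$ in Lemma 2 total at most $e^{-D}$. For $L<T\le D^{2/\beta}$, put $\kappa=\eta^4T/J$. This tends to infinity with $D$, uniformly in $T$.

Let $v$ be the projection of $w$ onto the eigenvectors of $\Psi_T^*\Psi_T$ with eigenvalue above $\kappa$, and let $d$ be their number. Set $g=\Psi_Tv$ and $Z=\Psi_T(w-v)$. Then $\tilde h,v,Z$ are independent and $\operatorname{Cov}Z\preceq\kappa\,\mathrm{Id}$. By (5), uniformly in $T$,
$$d=o(J),\qquad\mathbb E\|g\|^2=o(T).$$
Thus Lemma 4 applies with $U=\tilde h+g$.

Condition on $(\tilde h,v)$, and suppose that $A_T$ fails and $\|v\|^2<J/(1+\zeta)^2$. Then
$$\sum_k(p(g_k)-\theta)<D-\delta T .$$
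Otherwise Lemma 5(d) would make $(1+\zeta)v$ feasible in (2) at a cost below $J$.

By Lemma 4 with $g'=\tilde h$, the number of good slots is at most $\sum_kp(g_k)+\delta T/3$, except with probability $2e^{-J}$. There are at least $\theta T-\delta T/3$ arrivals, except with probability $e^{-cT}\le e^{-J}$. When both bounds hold, $Y_0(T)<D-\delta T/3\le L$. Using (6), we obtain
$$\Pr\{Y_0(T)>L,\ A_T^c\}\le3e^{-J}+\zeta^{-d}\exp\Big(-\frac{1-\zeta}{(1+\zeta)^2}J\Big).$$
There are at most $D^{2/\beta}=e^{o(J)}$ such terms. Hence
$$\log(1/\varepsilon_F(D))\ge\Big(\frac{1-\zeta}{(1+\zeta)^2}-o(1)\Big)J .$$
Letting $\zeta\to0$ here and in Step 3 completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Lemma 6.** Let $\nu$ be a probability measure on $[-1/T,1/T]$, let $1\le\sigma^2\le T^{0.495}$, and put $F=f_C*\nu+\sigma^2$. For large $T$, uniformly in $\nu$ and $\sigma$,
$$\Lambda_F(T)\le C\sqrt{T/\log T}.$$
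Moreover, $\Lambda_{f_C+1}(T)\ge c\sqrt{T/\log T}$.

*Proof:* Fix $\omega$, and let $x$ be the larger of $1/T$ and the distance on the circle from $\omega$ to $\{\pm\omega_d\}$. The density $f_C$ is at most a constant times the inverse square root of the distance to these two points. Integrating against the kernel gives $(P_TF)(\omega)\le Cx^{-1/2}+\sigma^2$. If $x\ge(\log T)/T$, Jensen's inequality gives the required bound at $\omega$.

Suppose $x<(\log T)/T$, so that $\sigma^2x^{1/2}\le T^{-0.004}$. We have $F=\sigma^2$ on an interval of fixed length beginning within $2x$ of $\omega$. The kernel of $P_T$ gives this interval a mass $q\ge c/(Tx)$. Jensen's inequality on its complement yields
$$e^{(P_T\log F)(\omega)}\le\sigma^{2q}\Big(\frac{Cx^{-1/2}}{1-q}\Big)^{1-q}\le C'x^{-1/2}T^{-0.004q}.$$
With $t=(\log T)/(Tx)$, this is at most $C'\sqrt{T/\log T}\cdot\sqrt t\,e^{-ct}$. The last factor is bounded.

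For the lower bound take $x=(\log T)/T$ and $\omega=\omega_d-x$. The interval $(\omega-x,\omega+x)$ has kernel mass at least $1-1/\log T$, and $f_C\ge cx^{-1/2}$ on it. Elsewhere $\log(f_C+1)\ge0$. Hence $(P_T\log(f_C+1))(\omega)\ge\log x^{-1/2}-C$. ∎

### Converse

Put $T=\lceil D\rceil$, $j=\lceil5\log T\rceil$, and
$$y_k=e^{ik(\omega_d-3j/T)}\operatorname{sinc}(3k/T)^j .$$
Then $\hat y$ is supported in $[\omega_d-6j/T,\omega_d]$, where $f_C\ge c\sqrt{T/\log T}$ almost everywhere. Also $\|y\|\ge1$, and $\sum_{|k|>T}|y_k|\le2T3^{-j}\le2T^{-4}$.

Let $\xi_t$ be i.i.d. $\mathcal{CN}(0,2V/\|y\|^2)$, and set
$$g_k=\sum_{t=T+1}^{KT}\xi_ty_{k-t}.$$
For $2T<k\le(K-1)T$, the variance of $g_k$ is at least $V$. So (9) holds with probability at least $3/4$. Moreover,
$$\mathbb E\|g\|_f^2\le C\sqrt{\tfrac{\log T}{T}}\;\mathbb E\|g\|^2\le C'\sqrt{T\log T},\qquad
\mathbb E\sum_{k\le0}|g_k|\le CT^{-3}.$$
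By Markov's inequality, some realization satisfies (9), $\|g\|_f^2\le C\sqrt{D\log D}$, and $\sum_{k\le0}|g_k|\le1/D$. Lemma 3, with window length $KT$ and $\delta=(1-\theta)/4$, gives
$$\log(1/\varepsilon_Q(D))\le C\sqrt{D\log D}.$$

### Achievability

Clarke's covariance is a Bessel function and is $O(|k|^{-1/2})$ at lag $k$. By row sums, the covariance matrix of any $n$ gains, consecutive or not, has norm at most $C\sqrt n$. Direct integration gives $\tau(\kappa)\le C/\kappa$. Set
$$L=\lfloor D-C_1\rfloor,\quad M=\lceil D^{91/90}\rceil,\quad\eta=D^{-1/30},\quad\kappa=D^{1/3},\quad H=c_1\sqrt{D\log D}.$$
The constant $c_1\in(0,1)$ is chosen at the end. The constants $C$ below do not depend on it.

**Step 1: The alarms.** For $T>D\log D$ use no alarm. By (8), these terms in Lemma 2 total at most $e^{-c\sqrt{D\log D}}$.

For $L<T\le D\log D$, let $A_T$ be the event that more than $(p_0+C_0\eta)M$ of the slots in $(-M,0]$ are good. This event uses only quantized CSI. By Lemma 4 with $U=0$, its probability is at most $2e^{-c\eta^4\sqrt M}\le2e^{-cD^{1/3}}$. So (1) holds for large $D$. Fix such a $T$ from now on.

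**Step 2: Reduction to few modes.** Let $\Gamma$ be the covariance matrix of $h$ on $(-M,T]$. Let $\lambda_1,\dots,\lambda_d$ be its eigenvalues above $\kappa$, with orthonormal eigenvectors $u_j$. On this window write
$$h=g+Z,\qquad g=\sum_{j\le d}\sqrt{\lambda_j}\,\xi_ju_j ,$$
where $\xi\sim\mathcal{CN}(0,\mathrm{Id}_d)$ is independent of $Z$, and $\operatorname{Cov}Z\preceq\kappa\,\mathrm{Id}$. By (5),
$$d\le CM/\kappa^2=o(H),\qquad\mathbb E\|g\|^2\le CM/\kappa\le\eta^4T\le\eta^4M .$$
Also $\eta^4T/\kappa\ge D^{8/15}/2$, which is much larger than $H$.

Apply (6) with $\zeta=1/2$, and apply Lemma 4 conditionally on $g$ to each of $(-M,0]$ and $[1,T]$. Outside an event of probability at most $e^{-H/3}$, both of the following hold:

- $\|\xi\|^2\le H$.
- In each of the two windows, the number of good slots differs from $\sum p(g_k)$ by at most $C_0\eta$ times the window length.

Assume these properties, and assume that $A_T$ fails.

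**Step 3: The past of $g$ has little energy.** Let $\alpha=\sum_j\lambda_j^{-1/2}\xi_ju_j$, so that $g=\Gamma\alpha$. Extend $g$ to all integers by $g_k=\int e^{ik\omega}\hat\alpha f_C$. We have $\int|\hat\alpha|^2f_C=\|\xi\|^2\le H$.

For a unit vector $x$ supported on a finite set $B$, the Cauchy–Schwarz inequality gives $|\sum_k\bar x_kg_k|^2\le H\int|\hat x|^2f_C$. Hence
$$\sum_{k\in B}|g_k|^2\le C\sqrt{|B|}\,H.\tag{11}$$
Since $A_T$ fails, (3) gives $\sum_{-M<k\le0}\min(|g_k|^2,1)\le C\eta M$. Apply (11) to the indices in this window with $|g_k|>1$. As $\eta M\le2D^{44/45}$, for large $D$ we obtain
$$\sum_{-M<k\le0}|g_k|^2\le C\eta M+C\sqrt{\eta M}\,H\le D^{0.99}.\tag{12}$$

**Step 4: The future of $g$ has little energy.** Let $\chi_k=\operatorname{sinc}(k/(100T))^{100}$. Then $\chi_k\ge1/2$ for $1\le k\le T$, and $\chi_k=\int_{\mathbb R} e^{ikt}d\nu(t)$ for a probability measure $\nu$ on $[-1/T,1/T]$. By (11), $|g_k|^2\le CH$ for all $k$, so
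$$\sum_{k\le-M}|\chi_kg_k|^2\le CHM(100T/M)^{200}\le1.\tag{13}$$

Put $F=f_C*\nu+D^{0.49}$. The Fourier transform of $\chi g$ is $(\hat\alpha f_C)*\nu$. By Cauchy–Schwarz, its squared modulus is at most $\big((|\hat\alpha|^2f_C)*\nu\big)(f_C*\nu)$. Therefore $\|\chi g\|_F^2\le H$.

By (12) and (13), the restriction of $\chi g$ to $k\le0$ has squared $F$-norm at most $(D^{0.99}+1)/D^{0.49}$, which is at most $H$ for large $D$. So its restriction $y$ to $k\ge1$ satisfies $\|y\|_F^2\le4H$.

Since $F$ is bounded below, its spectral factor $\psi_F$ has a bounded analytic reciprocal. Thus $y=\psi_F*v$, where $v$ is supported on $k\ge1$ and $\|v\|=\|y\|_F$. Inequality (10), applied to $F$, and Lemma 6 give
$$\sum_{k=1}^T|g_k|^2\le4\sum_{k=1}^T|y_k|^2\le16e^2\Lambda_F(T)H\le Cc_1T .$$

**Step 5: Conclusion.** Choose $c_1$ so that $Cc_1\le(\theta-p_0)/3$. By (3) and Step 2, at most $(p_0+\theta)T/2$ of the slots in $[1,T]$ are good when $D$ is large. A positive surplus then requires fewer than $(p_0+\theta)T/2$ arrivals. Hence
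$$\Pr\{Y_0(T)>L,\ A_T^c\}\le e^{-H/3}+e^{-cT}.$$
Summing over $L<T\le D\log D$ and using Step 1 with Lemmas 1 and 2 gives
$$\log(1/\varepsilon_Q(D))\ge c\sqrt{D\log D}.\qquad\blacksquare$$
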